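\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EF}{\mathrm{EF1}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\GMMS}{\mathrm{GMMS}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\A}{\mathcal{A}}

\title{\bfseries Fair Chore Division beyond Binary Supermodular Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barman, Narayan and Verma proved that, under supermodular costs with marginals in $\{0,1\}$, Pareto efficient ($\PO$) chore allocations can be made envy-free up to one chore ($\EF$) or, alternatively, minimax-share ($\MMS$) fair. We extend both guarantees to larger classes, with polynomial-time algorithms in the value-oracle model.

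$(i)$ Suppose each agent $i$ has a supermodular cost with marginals in her own pair $\{a_i,b_i\}$, where $0\le a_i<b_i$. We compute an allocation that is $\MMS$-fair for every agent with $a_i=0$ or $b_i/a_i\in\mathbb Z$. Any other agent exceeds her share by less than $a_i$.
$(ii)$ If the agents share one positive pair $\{a,b\}$, of any ratio, we compute an $\EF$ and $\PO$ allocation. In this case we can also make the allocation in $(i)$ Pareto efficient in polynomial time.
$(iii)$ For binary supermodular costs, and more generally for mixtures of goods and chores under order-neutral submodular valuations with marginals in $\{-1,0,1\}$, we compute an envy-free lottery in which every outcome is at once $\EF$, groupwise $\MMS$-fair and welfare maximizing. With marginals in $\{-1,0,\gamma\}$, for a positive integer $\gamma$, we compute a single allocation with the last three properties.

Complementing these results, we observe that $\MMS$ allocations can fail to exist for supermodular costs with three marginal values.
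\end{abstract}

\section{Introduction}

Discrete fair division asks how to assign indivisible items to agents who evaluate them differently. Two standard fairness criteria are envy-freeness up to one item ($\EF$) and the maximin share guarantee ($\MMS$), which becomes a minimax guarantee when the items are chores. Ideally, fairness should come with Pareto efficiency ($\PO$) and a polynomial-time algorithm.

For chores, most positive results of this kind assume additive costs. Yet chores are often complements: a task is more burdensome to someone who is already busy. Supermodular costs express this effect. Barman, Narayan and Verma~\cite{BNV} studied supermodular costs whose marginals are $0$ or $1$. They gave a polynomial-time algorithm for $\EF$ and $\PO$ allocations, and another for $\MMS$ and $\PO$ allocations. A separate line of work treats additive costs with two values, that is, easy and difficult chores~\cite{EPS,GMQ,Feige,Zhang}.

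We study the common generalization of these two models. A cost function is \emph{bivalued supermodular} if it is supermodular and its marginals take two values $a<b$. For example, a worker may incur cost $a$ for each task that can be matched to a free slot in her calendar, and cost $b$ for each remaining task. The method of~\cite{BNV} minimizes the social cost, and this no longer works when $a>0$. If one agent finds every chore easy and the others find every chore difficult, minimizing the social cost gives the first agent all the work.

\subsection{Our Results}

\noindent\textbf{Minimax shares.}
Our main result (Theorem~\ref{thm:mms}) allows each agent her own pair $\{a_i,b_i\}$. It computes an allocation that meets the exact minimax share of every agent with $a_i=0$ or $b_i/a_i\in\mathbb Z$. Every other agent exceeds her share by less than the cost $a_i$ of one easy chore. The theorem also covers costs in which the surcharge for difficult chores grows convexly. A $\PO$ allocation with the same guarantees exists, and we find one in polynomial time for bivalued costs with a common positive pair.

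This contains the $\MMS$ existence theorem of~\cite{BNV}, as well as that of Ebadian, Peters and Shah~\cite{EPS} for additive personalized bivalued chores with integer ratios. The difficulty is that the bundles an agent accepts no longer form a matroid. We describe her share by two matroids. A selection lemma (Lemma~\ref{lem:select}) then chooses one of the two for each agent so that the chosen matroids cover all the chores.

\medskip\noindent\textbf{$\EF$ and Pareto efficiency.}
For bivalued supermodular costs with a common positive pair of any ratio, a short greedy algorithm finds an $\EF$ and $\PO$ allocation (Theorem~\ref{thm:ef1}). To our knowledge, polynomial-time algorithms were previously available only for the additive case~\cite{EPS,GMQ} and for $a=0$~\cite{BNV}.

\medskip\noindent\textbf{Simultaneous guarantees.}
We also strengthen the conclusions of~\cite{BNV} while allowing goods alongside the chores. For order-neutral submodular valuations with marginals in $\{-1,0,1\}$, we compute a lottery that is envy-free in the sense of stochastic dominance. Each of its outcomes maximizes welfare, is $\EF$, and meets the share guarantee within every group of agents (Theorem~\ref{thm:lottery}). Binary supermodular costs are the case without positive marginals. For marginals in $\{-1,0,\gamma\}$, with $\gamma$ a positive integer, we find one allocation with these three ex-post properties (Theorem~\ref{thm:gamma}).

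\medskip
We do not settle exact $\MMS$ for non-integer ratios. We also do not obtain $\EF$ and $\MMS$ in the same allocation for positive bivalued costs.

\subsection{Additional Related Work}

\noindent\textbf{\textit{Additive chores.}}
Mahara~\cite{Mahara} proved that $\EF$ and $\PO$ allocations exist for all additive costs. The polynomial-time algorithms for bivalued additive costs~\cite{EPS,GMQ} use prices, and the two price levels in Section~\ref{sec:po} are inspired by them. Feige~\cite{Feige} proved that $\MMS$ allocations exist for two common values. Zhang~\cite{Zhang} extended this to personalized pairs with arbitrary ratios. Zhang's theorem and Theorem~\ref{thm:mms} are incomparable: the former requires additivity, and the latter is exact only under a divisibility condition.

\medskip\noindent\textbf{\textit{Matroid-based preferences.}}
Viswanathan and Zick~\cite{VZ} extended the framework of~\cite{BNV} to weighted objectives. For goods with matroid-rank valuations, welfare maximization is compatible with $\EF$~\cite{BCIZ,BEF} and with $\MMS$~\cite{BV}. Babaioff, Ezra and Feige~\cite{BEF} also give a truthful envy-free lottery, whose outcomes guarantee half of the maximin share. Bivalued submodular goods are studied in~\cite{CVZb,Biv}. Our greedy algorithm grows bundles one unit at a time, in the manner of Yankee Swap~\cite{Yankee}.

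\medskip\noindent\textbf{\textit{Goods together with chores.}}
Cousins, Viswanathan and Zick~\cite{CVZ} introduced order-neutral valuations with marginals in $\{-1,0,\gamma\}$. They compute leximin allocations, which are Lorenz dominating and proportional up to one item. Their $\EF$ and $\MMS$ guarantees assume additivity, an assumption that Theorem~\ref{thm:gamma} removes by choosing a different allocation. We use their decomposition of a valuation into rank functions and their plan of placing the chores last. Our levelling procedure adapts Fujishige's decomposition for lexicographically optimal bases~\cite{Fuji}. Certifying shares by nearly equal prices is an idea of Budish~\cite{Budish}.

\medskip\noindent\textbf{Organization of This Paper.}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:po} studies Pareto efficiency under bivalued costs, and Section~\ref{sec:fair} proves the $\EF$ and $\MMS$ theorems. Section~\ref{sec:sim} proves the simultaneous guarantees. Section~\ref{sec:limits} gives limiting examples.

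\section{Notation and Preliminaries}\label{sec:prelim}

There are $n$ agents, forming the set $N$, and $m$ items, forming the set $E$. An \emph{allocation} $\A=(A_i)_{i\in N}$ is a partition of all of $E$ into possibly empty bundles. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ by $S+e$ and $S-e$. For a vector $x$, we write $x(J)=\sum_{i\in J}x_i$. All set functions vanish on $\emptyset$, and numerical parameters are given rationals.

\medskip\noindent\textbf{Cost functions.}
The \emph{nullity} of a matroid with rank function $h$ is $\nu(S)=|S|-h(S)$. It is monotone. If $\nu(S)>0$, then deleting an element of a circuit in $S$ lowers it by one. Nullities are exactly the supermodular functions with marginals in $\{0,1\}$~\cite{BNV}. Hence $c_i$ is supermodular with marginals in $\{a_i,b_i\}$, where $0\le a_i<b_i$, iff
\[
c_i(S)=a_i|S|+(b_i-a_i)\,\nu_i(S)
\]
for the nullity $\nu_i$ of a matroid, whose rank function we denote by $h_i$. A value oracle for $c_i$ yields one for $\nu_i$.

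More generally, a \emph{convex-nullity cost} has the form
\[
c_i(S)=a_i|S|+\psi_i(\nu_i(S)),
\]
where $a_i\ge0$ and $\psi_i$ is a convex nondecreasing function on $\mathbb Z_{\ge0}$ with $\psi_i(0)=0$. These costs are supermodular and can have many marginal values. Agent $i$ is \emph{factored} if $a_i=0$ or all values of $\psi_i$ are integer multiples of $a_i$. For a bivalued cost, this means $a_i=0$ or $b_i/a_i\in\mathbb Z$.

\medskip\noindent\textbf{Economic efficiency.}
When goods are present we use valuations $v_i$; for chores, $v_i=-c_i$. An allocation is $\PO$ if no other allocation helps some agent and hurts none. It is \emph{welfare maximizing} if it maximizes $\sum_i v_i(A_i)$, which implies $\PO$.

\medskip\noindent\textbf{Fairness.}
An allocation is $\EF$ if, whenever $v_i(A_i)<v_i(A_j)$, some $e\in A_i\cup A_j$ satisfies $v_i(A_i-e)\ge v_i(A_j-e)$~\cite{ACIW}. For chores, $e$ necessarily comes from $A_i$.

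Let $\mu_i(k,S)$ be the maximum, over partitions $(P_1,\dots,P_k)$ of $S$, of $\min_j v_i(P_j)$. An allocation is \emph{$\MMS$-fair} if $v_i(A_i)\ge\mu_i(n,E)$ for all $i$. For chores this reads $c_i(A_i)\le\tau_i$, where $\tau_i=-\mu_i(n,E)$ is the \emph{minimax share}. An allocation is \emph{groupwise $\MMS$-fair} ($\GMMS$)~\cite{BBKN} if
\[
v_i(A_i)\ge\mu_i\Big(|J|,\bigcup_{j\in J}A_j\Big)\qquad\text{for all }i\in J\subseteq N.
\]
A lottery over allocations is \emph{stochastically envy-free} if $\Pr[v_i(A_i)\ge z]\ge\Pr[v_i(A_j)\ge z]$ for all agents $i,j$ and all reals $z$. This implies envy-freeness in expectation.

\medskip\noindent\textbf{Matroids and submodular functions.}
We use the following standard results~\cite{Schrijver,GLS}. For matroid rank functions $r=(r_i)_{i\in N}$ on $E$ and $J\subseteq N$, let $F_r(J)$ be the maximum of $\sum_{i\in J}r_i(A_i)$ over disjoint sets $A_i$.

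\begin{theorem}[Matroid union]\label{thm:union}
$F_r(J)=\min_{X\subseteq E}\big(|E\setminus X|+\sum_{i\in J}r_i(X)\big)$. Disjoint independent sets attaining the maximum, and a set $X$ attaining the minimum, can be found in polynomial time.
\end{theorem}

We call such an $X$ a \emph{$J$-minimizer} for $r$. By the theorem, $E$ can be partitioned into independent sets, one from each matroid, iff $\sum_i r_i(X)\ge|X|$ for every $X$. The function $F_r$ is monotone and submodular. Applying the theorem to truncated matroids shows that $x\in\mathbb Z_{\ge0}^N$ lists the sizes of disjoint independent sets iff $x(J)\le F_r(J)$ for all $J$. Such sets can be found in polynomial time.

Let $f$ be an integer-valued submodular function on subsets of $N$. A vector $x$ is \emph{feasible} for $f$ if $x(J)\le f(J)$ for all $J$, and $J$ is \emph{tight} if equality holds. Tight sets are closed under union, and the largest one can be found by submodular minimization. Raising coordinate $i$ of a feasible integer vector by one keeps it feasible iff $i$ lies outside the largest tight set.

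The feasible vectors for which $N$ is tight form the \emph{base polytope} $B(f)$. Its intersection with an integer box has integer vertices. A rational point of this intersection can be written, in polynomial time, as a convex combination of at most $n$ vertices.

\section{Pareto Efficiency under Bivalued Costs}\label{sec:po}

We begin with a consequence of Theorem~\ref{thm:union} that is used throughout the paper.

\begin{lemma}\label{lem:tight}
For every rank function $r_i$ and all $S,X\subseteq E$,
\begin{equation}\label{eq:rank}
r_i(S)\le r_i(X)+|S\setminus X|.
\end{equation}
Suppose that an allocation $\A$ satisfies $\sum_{i\in J}r_i(A_i)=F_r(J)$ and that $X$ is a $J$-minimizer. Then \eqref{eq:rank} is an equality at $S=A_i$ for each $i\in J$, and $A_j\subseteq X$ for each $j\notin J$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:rank} holds because $r_i$ is monotone with marginals at most one. Summing it gives
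\[
F_r(J)\le\sum_{i\in J}\big(r_i(X)+|A_i\setminus X|\big)\le\sum_{i\in J}r_i(X)+|E\setminus X|=F_r(J).
\]
Equality throughout gives both assertions.
\end{proof}

For the rest of this section, the costs are bivalued supermodular with a common pair $0<a<b$. Feasibility and tightness refer to $F_h$. A bundle of rank $x_i$ and nullity $d_i$ costs $ax_i+bd_i$. Call a pair $(x,d)$ of nonnegative integer vectors \emph{admissible} if $x$ is feasible, $x(N)+d(N)=m$, and $d$ vanishes outside the largest tight set of $x$.

\begin{lemma}\label{lem:prices}
Given an admissible pair $(x,d)$, we can compute in polynomial time a $\PO$ allocation $\A$ with $h_i(A_i)=x_i$ and $\nu_i(A_i)=d_i$ for all $i$. Moreover, let $J$ be any tight set, let $X$ be a $J$-minimizer, and put $p(S)=a|S|+(b-a)|S\cap X|$. Then:
\begin{enumerate}
\item[(a)] For $i\in J$ and all $S$, we have $c_i(S)\ge p(S)-(b-a)h_i(X)$, with equality at $S=A_i$. In particular, $p(A_i)=ax_i+(b-a)h_i(X)+bd_i$.
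\item[(b)] For $j\notin J$, we have $p(A_j)=b|A_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take disjoint independent sets of sizes $x_i$, and add $d_i$ of the remaining chores to the $i$th set. Then $h_i(A_i)\ge x_i$ for all $i$, with equality outside the largest tight set $J^*$. Equality holds within $J^*$ as well, since
\[
\sum_{i\in J^*}h_i(A_i)\le F_h(J^*)=x(J^*).
\]
Hence $\nu_i(A_i)=d_i$ for all $i$.

Inequality \eqref{eq:rank} for $h_i$ can be rewritten as $\nu_i(S)\ge|S\cap X|-h_i(X)$. Statements (a) and (b) therefore follow from Lemma~\ref{lem:tight}.

For efficiency, take $J=J^*$. An agent $j\notin J$ satisfies $\frac ba c_j(S)\ge b|S|\ge p(S)$ for all $S$. Equality holds at $A_j$, by (b) and $d_j=0$. Combined with (a), this shows that every allocation $(A'_i)$ satisfies
\[
\sum_{i\in J}c_i(A'_i)+\frac ba\sum_{j\notin J}c_j(A'_j)\ \ge\ p(E)-(b-a)\sum_{i\in J}h_i(X),
\]
with equality for $\A$. Thus $\A$ minimizes a positively weighted sum of the costs, and so it is $\PO$.
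\end{proof}

\begin{lemma}\label{lem:improve}
Any allocation can be turned, in polynomial time, into a $\PO$ allocation in which no agent's cost is larger.
\end{lemma}
\begin{proof}
Start with $x_i=h_i(A_i)$ and $d_i=\nu_i(A_i)$. While some $i$ outside the largest tight set has $d_i>0$, move one unit from $d_i$ to $x_i$. This keeps $x$ feasible and lowers $ax_i+bd_i$. After at most $m$ steps the pair is admissible, and Lemma~\ref{lem:prices} applies.
\end{proof}

\section{Fair and Efficient Chore Allocation}\label{sec:fair}

\subsection{$\EF$ and Economic Efficiency}

Algorithm~\ref{alg:ef1} decides how many easy and difficult chores each agent receives, and chooses the actual chores only at the end. In each round it increases the load of an agent whose bundle has the lowest price. Prices change between rounds, so we verify $\EF$ for each agent using the prices of her own last round.

\begin{algorithm}[ht]
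\caption{\textsc{LowestPriceFirst}}\label{alg:ef1}
\textbf{Input:} Bivalued supermodular costs with a common pair $0<a<b$.\\
\textbf{Output:} An allocation $\A$.
\begin{algorithmic}[1]
\STATE Set $x_i=d_i=0$ for all $i$.
\FOR{$m$ rounds}
\STATE Let $J$ be the largest tight set of $x$ for $F_h$, and let $X$ be a $J$-minimizer.
\STATE Set $\pi_j=ax_j+(b-a)h_j(X)+bd_j$ for $j\in J$, and $\pi_j=bx_j$ for $j\notin J$.
\STATE Choose $i$ minimizing $\pi_i$. If $i\in J$, increase $d_i$ by one. Otherwise, increase $x_i$ by one.
\ENDFOR
\RETURN the allocation that Lemma~\ref{lem:prices} gives for $(x,d)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ef1}
For supermodular costs with marginals in a common pair $\{a,b\}$, where $0<a<b$, Algorithm~\ref{alg:ef1} computes an $\EF$ and $\PO$ allocation in polynomial time.
\end{theorem}
\begin{proof}
The vector $x$ increases only outside its largest tight set. Hence it stays feasible, and a tight set stays tight. Since $d$ increases only inside a tight set, the final pair is admissible. Lemma~\ref{lem:prices} shows that $\A$ is $\PO$, and every step takes polynomial time.

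An agent with an empty bundle envies nobody. Fix an agent $i$ with $A_i\neq\emptyset$. Let $J$, $X$ and $\pi$ be as in the last round in which $i$ is chosen, and put $p(S)=a|S|+(b-a)|S\cap X|$. The set $J$ is still tight at the end, and the coordinates of $x$ and $d$ never decrease. Parts (a) and (b) of Lemma~\ref{lem:prices} therefore give
\begin{equation}\label{eq:least}
p(A_j)\ge\pi_j\ge\pi_i\qquad\text{for all }j\in N.
\end{equation}

Suppose first that $i\in J$. Then $p(A_i)=\pi_i+b$ and $\nu_i(A_i)>0$, so some $e\in A_i$ has marginal cost $b$. By Lemma~\ref{lem:prices}(a) and \eqref{eq:least}, for every $j$,
\[
c_i(A_i-e)=\pi_i-(b-a)h_i(X)\le p(A_j)-(b-a)h_i(X)\le c_i(A_j).
\]

Suppose next that $i\notin J$. Then $i$ was outside the largest tight set in all earlier rounds too. Thus $d_i=0$ and $\pi_i=b(|A_i|-1)$. For any $e\in A_i$ and every $j$,
\[
c_i(A_i-e)=\tfrac ab\pi_i\le\tfrac ab\,p(A_j)\le a|A_j|\le c_i(A_j).
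\]
So $\A$ is $\EF$.
\end{proof}

\subsection{$\MMS$-Fairness and Economic Efficiency}

We now allow arbitrary convex-nullity costs. Both $a_i$ and $\psi_i$ may depend on the agent.

A \emph{plan} for agent $i$ is a tuple of integers $(d,k,s,\ell)$ with $0\le d\le m$, $0\le k<n$ and $0\le s\le\ell\le m$. It specifies two families of bundles:
\[
\mathcal M_i^+=\{S:\nu_i(S)\le d,\ |S|\le\ell\},\qquad
\mathcal M_i^-=\{S:\nu_i(S)\le d+1,\ |S|\le s\}.
\]
Bundles in $\mathcal M_i^-$ may have one more unit of nullity but face a stricter size limit. Each family is a matroid, obtained by taking the union of agent $i$'s matroid with a uniform matroid and then truncating. Their ranks at $X$ are $\min\{|X|,\rho_i^+(X)\}$ and $\min\{|X|,\rho_i^-(X)\}$, where
\[
\rho_i^+(X)=\min\{h_i(X)+d,\ \ell\},\qquad \rho_i^-(X)=\min\{h_i(X)+d+1,\ s\}.
\]

The plan is \emph{valid} if
\begin{equation}\label{eq:valid}
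(n-k)\rho_i^+(X)+k\rho_i^-(X)\ge|X|\qquad\text{for all }X\subseteq E.
\end{equation}
Capping nonnegative summands at $|X|$ does not affect such an inequality. By Theorem~\ref{thm:union}, validity thus means that $E$ splits into $n-k$ members of $\mathcal M_i^+$ and $k$ members of $\mathcal M_i^-$. This can be tested in polynomial time.

The \emph{bound} of the plan is $a_i\ell+\psi_i(d)$ if $k=0$. If $k>0$, it is the larger of this number and $a_is+\psi_i(d+1)$. Every member of $\mathcal M_i^+$ costs at most the bound. When $k>0$, so does every member of $\mathcal M_i^-$.

\begin{lemma}\label{lem:plan}
A factored agent $i$ has a valid plan with bound at most $\tau_i$. Any other agent $i$ has a valid plan with bound less than $\tau_i+a_i$.
\end{lemma}
\begin{proof}
We omit the index $i$. Let $(P_1,\dots,P_n)$ be a partition attaining $\tau$. Put $z_j=\nu(P_j)$, and write $\sum_j z_j=nd+k$ with $0\le k<n$. Define $\sigma(z)=(\tau-\psi(z))/a$ if $a>0$, and $\sigma(z)=m$ if $a=0$. The function $\sigma$ is concave and nonincreasing, and $|P_j|\le\sigma(z_j)$. Set
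\[
\ell=\min\{m,\lceil\sigma(d)\rceil\},\qquad
s=\begin{cases}\min\{m,\lceil\sigma(d+1)\rceil\}&\text{if }k>0,\\0&\text{if }k=0.\end{cases}
\]
Some $z_j$ is at least $d$, and when $k>0$ some $z_j$ is at least $d+1$. Consequently $0\le s\le\ell$ and $\psi(d)\le\tau$, and $\psi(d+1)\le\tau$ when $k>0$.

Fix $X$, and let $\varphi(z)=\min\{h(X)+z,\sigma(z),m\}$. Since
\[
|P_j\cap X|=h(P_j\cap X)+\nu(P_j\cap X)\le h(X)+z_j,
\]
we have $|P_j\cap X|\le\varphi(z_j)$. The function $\varphi$ is concave. Among integer vectors with a fixed sum, $\sum_j\varphi(z_j)$ is therefore largest when the entries differ by at most one. Hence
\[
|X|\le\sum_j\varphi(z_j)\le(n-k)\varphi(d)+k\varphi(d+1)\le(n-k)\rho^+(X)+k\rho^-(X),
\]
and the plan is valid.

If $a=0$, its bound is at most $\tau$ by the inequalities for $\psi$ above. If $a>0$, rounding $\sigma$ up adds less than $a$, so the bound is less than $\tau+a$. If the agent is moreover factored, then $\tau$ is a multiple of $a$. In that case $\sigma$ is integer-valued and no rounding occurs.
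\end{proof}

Suppose now that every agent $i$ has a valid plan $(d_i,k_i,s_i,\ell_i)$. We must decide which agents use $\mathcal M_i^-$. Let
\begin{equation}\label{eq:delta}
\delta=\max_{1\le t\le n}\big(t-|\{i:k_i<t\}|\big),
\end{equation}
and let $t^*$ attain the maximum. The choice $t=n$ gives $0$. So $\delta\ge0$, and $t^*<n$ whenever $\delta>0$.

Let $R=\{i:k_i<t^*\}$, which has $t^*-\delta$ members. Sort the other $n-t^*+\delta$ agents by increasing $s_i$, breaking ties by increasing $k_i$. Let $P$ consist of the first $n-t^*$ of them, and let $Q$ consist of the last $\delta$. The following lemma is the key step.

\begin{lemma}[Selection]\label{lem:select}
For every $X\subseteq E$,
\[
\sum_{i\notin Q}\rho_i^+(X)+\sum_{i\in Q}\rho_i^-(X)\ge|X|.
\]
\end{lemma}
\begin{proof}
We may assume $X\ne\emptyset$, and we suppress the argument $X$. Write $|X|=nq+t$ with $q\ge0$ and $1\le t\le n$. Let $\varepsilon_i=1$ if $k_i<t$, and $\varepsilon_i=0$ otherwise. By \eqref{eq:delta}, $\sum_i\varepsilon_i+\delta\ge t$.

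Since $s_i\le\ell_i$, we have $\rho_i^-\le\rho_i^++1$. Validity then gives $n\rho_i^++k_i\ge nq+t$. The number $(t-k_i)/n$ exceeds $-1$, and it is positive when $\varepsilon_i=1$. By integrality,
\begin{equation}\label{eq:basic}
\rho_i^+\ge q+\varepsilon_i,\qquad
\rho_i^-\ge\min\{\rho_i^++1,s_i\}\ge\min\{q+1+\varepsilon_i,\ s_i\}.
\end{equation}

\emph{Case 1: every $j\in Q$ has $s_j\ge q+1+\varepsilon_j$.}
By \eqref{eq:basic}, the sum in the lemma is at least $nq+\sum_i\varepsilon_i+\delta\ge|X|$.

In the remaining cases $Q\neq\emptyset$, and hence $t^*<n$. Put $s=\min_{j\in Q}s_j$.

\emph{Case 2: $s\le q$.}
Here $|X|-ns>0$. Each $i\in P$ has $\rho_i^-\le s_i\le s$ and $k_i\ge t^*$. Validity gives $(n-k_i)(\rho_i^+-s)\ge|X|-ns$, so
\[
\rho_i^+-s\ \ge\ \frac{|X|-ns}{n-k_i}\ \ge\ \frac{|X|-ns}{n-t^*}.
\]
As $|P|=n-t^*$, the agents of $P$ contribute at least $|P|s+|X|-ns$ in total. By \eqref{eq:basic}, each agent of $R\cup Q$ contributes at least $s$. The sum is thus at least $|X|$.

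\emph{Case 3: $s\ge q+1$, and Case 1 does not apply.}
Some $j\in Q$ then has $s_j=q+1$ and $t^*\le k_j<t$. We show that every agent contributes at least $q+1$, which suffices because $|X|\le n(q+1)$.

For agents in $Q$, this follows from \eqref{eq:basic} and $s\ge q+1$. An agent $i\in R$ has $k_i<t^*<t$, so $\varepsilon_i=1$ and \eqref{eq:basic} applies. An agent $i\in P$ precedes $j$ in the sorted order. So either $s_i\le q$, or $s_i=q+1$ and $k_i\le k_j<t$. In the first case $\rho_i^-\le q$, and validity forces $\rho_i^+>q$. In the second case $\varepsilon_i=1$, and \eqref{eq:basic} applies again.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{PlanAndSelect}}\label{alg:mms}
\textbf{Input:} Convex-nullity costs, given by $a_i$, $\psi_i$ and an oracle for $\nu_i$.\\
\textbf{Output:} An allocation $\A$.
\begin{algorithmic}[1]
\STATE For each agent, test all plans and keep a valid one with the smallest bound.
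\STATE Compute $\delta$, $t^*$ and $Q$ as described before Lemma~\ref{lem:select}.
\STATE Use matroid union to partition $E$ into bundles $A_i\in\mathcal M_i^-$ for $i\in Q$ and $A_i\in\mathcal M_i^+$ for $i\notin Q$.
\RETURN $\A$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mms}
For convex-nullity costs, Algorithm~\ref{alg:mms} computes in polynomial time an allocation in which
\[
c_i(A_i)\le\tau_i\ \text{ for every factored agent},\qquad
c_i(A_i)<\tau_i+a_i\ \text{ for every other agent}.
\]
A $\PO$ allocation with these bounds exists. It can be computed in polynomial time when the costs are bivalued with a common pair $0<a<b$.
\end{theorem}
\begin{proof}
Each agent has $O(nm^3)$ plans, so Line 1 takes polynomial time. Lemma~\ref{lem:select} and Theorem~\ref{thm:union} show that the partition in Line 3 exists and can be found efficiently.

Every $i\in Q$ has $k_i\ge t^*\ge1$. Hence each agent's cost is at most the bound of her plan, and Lemma~\ref{lem:plan} gives the stated inequalities. Pareto improvements preserve these inequalities, which proves the existence claim. Lemma~\ref{lem:improve} proves the last claim.
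\end{proof}

\section{Simultaneous Guarantees for Chores and Goods}\label{sec:sim}

Fix $\gamma>0$. In this section each $v_i$ is submodular with marginals in $\{-1,0,\gamma\}$. It is also \emph{order-neutral}~\cite{CVZ}: when the items of a set are added one at a time, the multiset of marginals does not depend on the order. Negatives of binary supermodular costs have this form.

Let $g_i(S)$ count the positive marginals in $S$, and let $h_i(S)$ count the nonnegative ones. Both functions have binary nonincreasing marginals, so they are matroid rank functions \cite[Lemma~3.1]{CVZ}. Each can be evaluated with $O(m)$ value queries. With $\nu_i(S)=|S|-h_i(S)$, we have
\[
v_i(S)=\gamma g_i(S)-\nu_i(S).
\]
An item with $h_i$-marginal zero has $v_i$-marginal $-1$, and hence $g_i$-marginal zero. In particular, if $\nu_i(S)>0$, then deleting a suitable item from $S$ raises its value by one.

Put $D=m-F_h(N)$, and fix an $N$-minimizer $C$ for $h$. Every allocation satisfies $\sum_i g_i(A_i)\le F_g(N)$ and $\sum_i\nu_i(A_i)\ge D$. We first show that the two bounds can be met together. This is a form of the decomposition in~\cite{CVZ}.

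\begin{lemma}\label{lem:realize}
Let $x\in B(F_g)$ be integral, and let $d\in\mathbb Z_{\ge0}^N$ satisfy $d(N)=D$. We can compute in polynomial time an allocation with $g_i(A_i)=x_i$ and $\nu_i(A_i)=d_i$ for all $i$. It is welfare maximizing.
\end{lemma}
\begin{proof}
Since $F_g$ is monotone, $x\ge0$. Take disjoint $g_i$-independent sets $I_i$ of sizes $x_i$. Separately, take disjoint $h_i$-independent sets $H_i$ of total size $F_h(N)$.

While some $e\in I_i\setminus H_i$ makes $H_i+e$ independent for $h_i$, add $e$ to $H_i$ and delete it from any other $H_j$. The sets remain disjoint and independent, and their total size remains maximum. Each step increases $\sum_i|H_i\cap I_i|$, so there are at most $m$ steps.

At the end, each item of $I_i\setminus H_i$ has $h_i$-marginal zero over $H_i$, and hence $g_i$-marginal zero. Thus $g_i(H_i)\ge x_i$. Add $d_i$ of the $D$ remaining items to $H_i$ to obtain $A_i$. Then $g_i(A_i)\ge x_i$ and $\nu_i(A_i)\le d_i$. The two bounds preceding the lemma force equality for every $i$, and they show that the welfare is maximum.
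\end{proof}

We certify shares using additive prices, which may be negative.

\begin{lemma}\label{lem:witness}
Let $\A$ be an allocation, let $p$ be an additive integer-valued set function, and let $\kappa$ be a constant. Suppose that $v_i(S)\le\kappa+p(S)$ for all $S$, with equality at $A_i$, and that $p(A_j)\le p(A_i)+1$ for all $j$. Then all the $\GMMS$ inequalities of agent $i$ hold.
\end{lemma}
\begin{proof}
Let $i\in J$. The bundles of $J$ have total price at most $|J|\,p(A_i)+|J|-1$. Every partition of their union into $|J|$ parts therefore has a part of price at most $p(A_i)$. That part is worth at most $v_i(A_i)$ to agent $i$.
\end{proof}

\subsection{Envy-Free Lotteries}

Let $\gamma=1$. Define $f(J)=F_g(J)$ for $J\neq N$, and $f(N)=F_g(N)-D$. Lowering the value of the full set preserves submodularity, so $f$ is submodular.

Every integral $u\in B(f)$ is the value vector of a welfare-maximizing allocation. To find one, raise coordinates outside the largest $F_g$-tight set $D$ times, reaching an integral $x\in B(F_g)$ with $x\ge u$. Then apply Lemma~\ref{lem:realize} with $d=x-u$.

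Algorithm~\ref{alg:level} chooses a point of $B(f)$ in stages. In stage $t$ it has a set $N_t$ of active agents and an $N_t$-minimizer $Z_t$ for $g$. Define
\begin{align*}
p_1(S)&=|S\setminus Z_1|-|S\cap C|,&\kappa_{i,1}&=g_i(Z_1)+h_i(C),\\
p_t(S)&=|S\setminus Z_t|,&\kappa_{i,t}&=g_i(Z_t)\qquad(t\ge2).
\end{align*}
Applying \eqref{eq:rank} to $g_i$, and for $t=1$ also to $h_i$, gives
\begin{equation}\label{eq:cert}
v_i(S)\le\kappa_{i,t}+p_t(S)\qquad\text{for all }i,\ t\text{ and }S.
\end{equation}
The algorithm lowers caps $y_i$ on the agents' values as far as the following condition allows:
\begin{equation}\label{eq:caps}
f(J)+y(N_t\setminus J)\ge f(N_t)\qquad\text{for all }J\subseteq N_t.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Levelling}}\label{alg:level}
\textbf{Input:} Order-neutral submodular valuations with marginals in $\{-1,0,1\}$.\\
\textbf{Output:} A vector $y\in\mathbb Q^N$.
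\begin{algorithmic}[1]
\STATE Set $t=1$, $N_1=N$, and $y_i=+\infty$ for all $i$.
\WHILE{$N_t\ne\emptyset$}
\STATE Compute $Z_t$ and the numbers $\kappa_{i,t}$.
\STATE Find the least $\lambda_t$ for which \eqref{eq:caps} holds after the update $y_i\gets\min\{y_i,\kappa_{i,t}+\lambda_t\}$ for all $i\in N_t$. Perform this update.
\STATE Let $N_{t+1}$ be a proper subset of $N_t$ for which \eqref{eq:caps} is an equality. Increase $t$ by one.
\ENDWHILE
\RETURN $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:level}
Algorithm~\ref{alg:level} runs in polynomial time. Its output lies in $B(f)$ and satisfies $y(N_t)=f(N_t)$ for every stage $t$. Moreover, $y_i\le\kappa_{i,t}+\lambda_t$ whenever $i\in N_t$, and each agent attains equality in at least one such stage.
\end{lemma}
\begin{proof}
Condition \eqref{eq:caps} holds at the start of each stage. This is clear for $t=1$. For stage $t+1$, take the inequality of stage $t$ at $J\subseteq N_{t+1}$ and subtract the equality at $N_{t+1}$.

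The updated caps are continuous and nondecreasing in $\lambda_t$. They satisfy \eqref{eq:caps} for large $\lambda_t$, and they violate it at $J=\emptyset$ for very negative $\lambda_t$. So a least value exists, and at that value some proper subset gives equality. There are at most $n$ stages. Appendix~\ref{app:time} shows that each takes polynomial time.

Let $L_t=N_t\setminus N_{t+1}$. The caps of $L_t$ do not change after stage $t$, and $y(L_t)=f(N_t)-f(N_{t+1})$. Telescoping gives $y(N_t)=f(N_t)$.

For $I\subseteq N$, apply \eqref{eq:caps} with $J=N_{t+1}\cup(I\cap L_t)$. Together with submodularity, this yields
\[
y(I\cap L_t)\le f\big(N_{t+1}\cup(I\cap N_t)\big)-f(N_{t+1})\le f(I\cap N_t)-f(I\cap N_{t+1}).
\]
Summing over $t$ gives $y(I)\le f(I)$, so $y\in B(f)$. Finally, $y_i$ is the minimum of $\kappa_{i,t}+\lambda_t$ over the stages with $i\in N_t$.
\end{proof}

\begin{theorem}\label{thm:lottery}
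For order-neutral submodular valuations with marginals in $\{-1,0,1\}$, we can compute in polynomial time a stochastically envy-free lottery over at most $n$ allocations, each of which is $\EF$, $\GMMS$ and welfare maximizing. The lottery has the same properties if any outcome is replaced by another allocation with the same value vector.
\end{theorem}
\begin{proof}
Let $y$ be the output of Algorithm~\ref{alg:level}. Write it as a convex combination, with positive coefficients, of at most $n$ integral vectors $u\in B(f)$ satisfying $\lfloor y_i\rfloor\le u_i\le\lceil y_i\rceil$ for all $i$. For each $u$, choose any allocation with value vector $u$; we saw above how to compute one. This defines the lottery. Each outcome has welfare $f(N)$, which is the maximum.

\emph{Prices of the bundles.}
Each $u$ satisfies $u(N_t)\le f(N_t)$, with equality on average. Hence $u(N_t)=f(N_t)$ in every outcome.

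For $t=1$, this forces $\sum_i g_i(A_i)=F_g(N)$ and $\sum_i h_i(A_i)=F_h(N)$. For $t\ge2$, the inequality $v_i\le g_i$ forces $\sum_{i\in N_t}g_i(A_i)=F_g(N_t)$ and $v_i(A_i)=g_i(A_i)$ for $i\in N_t$. Lemma~\ref{lem:tight} now gives
\begin{equation}\label{eq:eqs}
g_j(A_j)\ge g_j(Z_t)\quad\text{and}\quad p_t(A_j)=u_j-\kappa_{j,t}\qquad\text{for }j\in N_t.
\end{equation}
It also gives $p_t(A_j)=0$ for $j\notin N_t$, a case that arises only when $t\ge2$.

Fix an agent $i$ and a stage $t$ with $i\in N_t$ and $y_i=\kappa_{i,t}+\lambda_t$. Call a random variable a \emph{rounding} of $\lambda$ if it has mean $\lambda$ and takes values in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$. By \eqref{eq:eqs}, $p_t(A_i)$ is a rounding of $\lambda_t$.

Every $p_t(A_j)$ is a rounding of a number that is at most $\lambda_t$. For $j\in N_t$, this number is $y_j-\kappa_{j,t}$. For $j\notin N_t$ it is $0$, and $\lambda_t\ge0$ because $p_t$ is then nonnegative.

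\emph{Stochastic envy-freeness.}
A rounding of $\lambda$ is at least an integer $z$ with probability $\min\{1,\max\{0,\lambda-z+1\}\}$, which is nondecreasing in $\lambda$. So $v_i(A_i)=\kappa_{i,t}+p_t(A_i)$ stochastically dominates $\kappa_{i,t}+p_t(A_j)$. By \eqref{eq:cert}, the latter is at least $v_i(A_j)$.

\emph{Groupwise shares.}
In each outcome, $p_t(A_j)\le\lceil\lambda_t\rceil\le p_t(A_i)+1$ for all $j$. Lemma~\ref{lem:witness} applies.

\emph{$\EF$.}
Suppose that $i$ envies $j$ in some outcome. By integrality and the preceding bound,
\[
v_i(A_j)=\kappa_{i,t}+p_t(A_j)=v_i(A_i)+1.
\]
If $\nu_i(A_i)>0$, deleting a suitable item from $A_i$ removes the envy.

Otherwise, \eqref{eq:eqs} gives $g_i(A_j)\ge v_i(A_j)>v_i(A_i)=g_i(A_i)\ge g_i(Z_t)$. Thus there is an item $e\in A_j\setminus Z_t$. Equality in \eqref{eq:cert} at $A_j$ requires $g_i(A_j)=g_i(Z_t)+|A_j\setminus Z_t|$. Applying \eqref{eq:rank} to $A_j-e$ shows that $g_i(A_j-e)=g_i(A_j)-1$. So $e$ has marginal value $1$, and $v_i(A_j-e)=v_i(A_i)$.
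\end{proof}

\subsection{Goods of Arbitrary Value}

\begin{theorem}\label{thm:gamma}
For order-neutral submodular valuations with marginals in $\{-1,0,\gamma\}$, where $\gamma>0$, we can compute in polynomial time a welfare-maximizing $\EF$ allocation. If $\gamma$ is an integer, this allocation is also $\GMMS$.
\end{theorem}
\begin{proof}
The rank functions $g_i$ are themselves order-neutral valuations with marginals in $\{0,1\}$. Apply Theorem~\ref{thm:lottery} to them, and let $x\in B(F_g)$ be the value vector of one outcome. Every allocation with $g_i(A_i)=x_i$ for all $i$ is then $\EF$ and $\GMMS$ with respect to $(g_i)$.

Let $Z$ be an $N$-minimizer for $g$. Start with $d=0$ and $\pi_j=\gamma(x_j-g_j(Z))-h_j(C)$. Repeat the following step $D$ times: choose $j$ with the largest $\pi_j$, decrease $\pi_j$ by one, and increase $d_j$ by one. Let $\A$ be the welfare-maximizing allocation that Lemma~\ref{lem:realize} gives for $(x,d)$.

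Put $p(S)=\gamma|S\setminus Z|-|S\cap C|$. By Lemma~\ref{lem:tight}, $p(A_j)=\pi_j$ for all $j$, and
\[
v_i(S)\le\gamma g_i(Z)+h_i(C)+p(S),\qquad\text{with equality at }S=A_i.
\]

Suppose that $d_i>0$. The number $\pi_i$ was largest when $i$ was last chosen, so finally $\pi_j\le\pi_i+1$ for all $j$. Hence $v_i(A_j)\le v_i(A_i)+1$, and deleting a suitable item from $A_i$ removes any envy. If $\gamma$ is an integer, Lemma~\ref{lem:witness} gives the $\GMMS$ inequalities of $i$.

Suppose that $d_i=0$. Then $v_i(A_i)=\gamma g_i(A_i)$, while $v_i(S)\le\gamma g_i(S)$ for all $S$. The $\GMMS$ inequalities for $g_i$ therefore imply those for $v_i$. If $i$ envies $j$ under $v_i$, she also does so under $g_i$. As $g_i$ is monotone, some $e\in A_j$ then satisfies $g_i(A_j-e)\le g_i(A_i)$. This gives $v_i(A_j-e)\le v_i(A_i)$.
\end{proof}

\section{Limits of the Guarantees}\label{sec:limits}

Theorem~\ref{thm:mms} does not extend to all supermodular costs with three marginal values, and order-neutrality cannot be dropped in Section~\ref{sec:sim}. Both facts follow from a variant of the crossing-pairs example of Ghodsi et al.~\cite{Ghodsi}.

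\begin{proposition}
$\MMS$-fair allocations need not exist for supermodular costs with marginals in $\{0,1,2\}$, or for submodular valuations with marginals in $\{-1,0,1\}$.
\end{proposition}
\begin{proof}
Take two agents and four items. Agent 1 favors the pairs $\{1,2\}$ and $\{3,4\}$. Agent 2 favors $\{1,3\}$ and $\{2,4\}$. Singletons and favored pairs cost $0$, other pairs cost $1$, triples cost $2$, and the full set costs $4$.

The marginals over sets of sizes $0,1,2,3$ lie in $\{0\}$, $\{0,1\}$, $\{1,2\}$ and $\{2\}$, respectively. So the costs are supermodular. Both shares are $0$, and meeting them would require two disjoint pairs, one favored by each agent. There are no such pairs.

The valuations $|S|-c_i(S)$ are submodular with marginals in $\{-1,0,1\}$. Their maximin shares equal $2$, a value attained only by favored pairs. The same obstruction applies.
\end{proof}

The lottery of Theorem~\ref{thm:lottery} also does not extend to the full class of Theorem~\ref{thm:gamma}.

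\begin{proposition}
For each integer $\gamma\ge3$, there is an order-neutral instance with marginals in $\{-1,0,\gamma\}$ in which no lottery over $\MMS$-fair and $\PO$ allocations is stochastically envy-free.
\end{proposition}
\begin{proof}
There are two agents, one good worth $\gamma$ to both, and two chores. Agent 1 loses one unit for each chore. Agent 2 loses one unit if she has both chores, and nothing otherwise. Both maximin shares are $0$.

There are two kinds of $\MMS$-fair and $\PO$ allocation. In the first, agent 2 has everything. In the second, agent 1 has the good and one chore, and agent 2 has the other chore.

In the second kind, agent 2 values the other bundle at $\gamma$, whereas her own value never exceeds $\gamma-1$ in either kind. Stochastic envy-freeness thus gives the second kind probability zero. But in the first kind, agent 1 has value $0$ and values the other bundle at $\gamma-2>0$.
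\end{proof}

\noindent\textbf{Remark.}
Two questions remain open for bivalued supermodular costs with $a>0$. The first is whether the additive error in Theorem~\ref{thm:mms} can be removed for personalized non-integer ratios, as it can for additive costs~\cite{Zhang}. The second is whether one allocation can satisfy the guarantees of both Theorem~\ref{thm:ef1} and Theorem~\ref{thm:mms}.

\appendix
\section{Missing Proof from Section~\ref{sec:sim}}\label{app:time}

We verify that each stage of Algorithm~\ref{alg:level} takes polynomial time. For given caps, \eqref{eq:caps} can be tested by submodular minimization. A proper subset giving equality can be found by minimizing over the subsets of $N_t-i$, for each $i\in N_t$. It remains to compute $\lambda_t$.

First, $\lambda_t$ lies in $[-3m,m]$. For the lower bound, \eqref{eq:caps} at $J=N_t-i$ gives
\[
\kappa_{i,t}+\lambda_t\ge f(N_t)-f(N_t-i)\ge-D\ge-m,
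\]
and $\kappa_{i,t}\le2m$.

For the upper bound, perform the update with the value $m$ and fix $J\subsetneq N_t$. Let $K$ be the set of agents in $N_t\setminus J$ whose caps change. Their new caps are at least $m$, and $f(J\cup K)\le f(J)+m|K|$. So the new inequality at $J$ follows from the old inequality at $J\cup K$.

Second, $\lambda_t$ is an integer multiple of $(n!)^{-t}$. By minimality, some equality in \eqref{eq:caps} involves at least one cap equal to $\kappa_{i,t}+\lambda_t$. Solving this equality expresses $\lambda_t$ as an integer minus a sum of earlier caps, all divided by an integer between $1$ and $n$. The claim follows by induction on $t$.

Binary search on this grid therefore finds $\lambda_t$ with $O(n^2\log n+\log m)$ tests, on numbers of polynomial length. \qed

\end{document}
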